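# CountSketch with Constant Oversampling: Asymptotically Gaussian Error Bounds and a Sharp Coherence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malik and Becker (Adv. Comput. Math. 46, 2020) observed that a rank-$K$ interpolative decomposition can usually be computed from a CountSketch with $K+10$ rows, although their guarantee requires order $K^2$ rows. We prove a guarantee for $K+p$ rows, where $p\ge2$ is fixed and $K\to\infty$. Suppose that all but $o(\sqrt K)$ leverage scores of the leading $K$-dimensional left singular subspace are at most $(1-\varepsilon)/\ln K$, for a fixed $\varepsilon>0$. Then, outside an event of vanishing probability, projecting onto the sketched row space has mean squared Frobenius error at most $(1+o(1))(1+K/(p-1))$ times the optimal rank-$K$ error. This is the bound for a dense Gaussian sketch, including its constant. Under the same assumptions we bound the error of the interpolative decomposition. Both thresholds are sharp: the conclusion can fail if $o(\sqrt K)$ is replaced by $O(\sqrt K)$, or $1-\varepsilon$ by $1+\varepsilon$.

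## 1 Introduction

Randomized low-rank approximation compresses a matrix to a few random combinations of its rows and then works on this sketch. With a Gaussian sketch, $K+p$ rows suffice for target rank $K$, where $p$ is a small constant (Halko et al., 2011). CountSketch is much cheaper to apply, since it has one nonzero entry per column, but in the worst case it needs order $K^2$ rows (Nelson and Nguyễn, 2013).

Malik and Becker (2020) used CountSketch to compute the interpolative decomposition (ID). Their experiments with $K+10$ rows matched the accuracy of Gaussian sketches on a wide range of matrices. They reported two ways in which the method breaks down. The input may be semi-coherent, so that some rows are individually indispensable. The sketch may also have empty rows, which led them to modify the hash function.

We formulate one condition on the leverage scores against each of these failures, and prove that for large $K$ the two conditions are enough. Our contributions are the following:

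- We prove that, for fixed $p\ge2$ and large $K$, a CountSketch with $K+p$ rows satisfies the Gaussian error bounds up to a factor $1+\delta$, outside an event of probability $\delta$, on every subspace that meets the two conditions.
- We deduce guarantees for low-rank approximation and for CountSketch ID under the same assumptions.
- We show that the numerical threshold in each condition is optimal.

### 1.1 Notation

The input is $A\in\mathbb R^{I\times R}$, the target rank is $K<R$, and the sketch dimension is $L=K+p$. We write $\mathbf I$ for an identity matrix, $\|\cdot\|$ for the Euclidean and spectral norms, and $M^+$ for a pseudoinverse. Index sets in subscripts select rows or submatrices, and a colon selects all indices. If $U\in\mathbb R^{I\times K}$ has orthonormal columns and rows $u_i^\top$, its *leverage scores* are $\ell_i=\|u_i\|^2$. They sum to $K$, and the largest is the *coherence*.

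### 1.2 Interpolative Decomposition

A rank-$K$ ID is an approximation $A\approx A_{:\mathbf j}P$, where $\mathbf j$ lists $K$ columns and $P$ is well conditioned. Put $\phi=\sqrt{4K(R-K)+1}$.

**Fact 1** (Gu and Eisenstat, 1996; Martinsson et al., 2011). For $Y\in\mathbb R^{L\times R}$ and $K<\min(L,R)$, strongly rank-revealing QR (SRRQR) produces $\mathbf j$ and $P$ such that $P_{:\mathbf j}=\mathbf I$, all entries of $P$ lie in $[-2,2]$, $\|P\|\le\phi$, and $\|Y-Y_{:\mathbf j}P\|\le\phi\,\sigma_{K+1}(Y)$.

### 1.3 Basics of CountSketch

A CountSketch $S\in\mathbb R^{L\times I}$ has $i$th column $s_ie_{h(i)}$. The hash values $h(i)$ are uniform on $[L]$, the signs $s_i$ are uniform on $\{\pm1\}$, and all are independent. We call $h^{-1}(l)$ the $l$th *bucket*. The *CountSketch ID* of Malik and Becker applies Fact 1 to $Y=SA$ and uses the resulting $\mathbf j$ and $P$ for $A$.

## 2 Other Related Work

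Halko et al. (2011, Theorem 10.5) proved the factor $1+K/(p-1)$ for Gaussian sketches. Epperly and Webber (2026) showed that no oblivious sketch has a better worst-case factor as the input dimensions grow. They also found experimentally that sparse sketches follow the Gaussian predictions, and asked for a theoretical explanation.

CountSketch is due to Charikar et al. (2004), and Clarkson and Woodruff (2017) brought it into numerical linear algebra. The closest results to ours concern subspaces of low coherence, for which CountSketch is an embedding with $K$ times a polylogarithmic number of rows (Bourgain et al., 2015), or with $O(K)$ rows (Cartis et al., 2021). With several nonzeros per column, arbitrary subspaces can be handled using $(1+\theta)K$ rows for fixed $\theta>0$ (Chenakkod et al., 2024). The sparsity needed with $O(K)$ rows is now well understood (Camaño et al., 2025; Heidary, 2026; Beretta et al., 2026). All these results bound $\sigma_{\min}(SU)$ below by a constant. With $K+p$ rows, even a Gaussian sketch has $\sigma_{\min}(SU)$ of order $1/K$, so a different argument is needed.

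Agreement with the Gaussian error has been proved for sub-Gaussian and leverage-score-sparsified sketches under a stable rank condition (Dereziński et al., 2020; Dereziński, 2023), and for fixed $K$ with random singular vectors (Yang, 2026). Our singular vectors are deterministic, and the singular values are arbitrary.

Small singular values of square and nearly square matrices with independent entries are studied by Rudelson and Vershynin (2009), Tao and Vu (2010), Che and Lopatto (2019), and Basak and Rudelson (2021). The last paper shows that zero rows and columns determine the invertibility threshold of sparse Bernoulli matrices. In general, neither the rows nor the columns of $SU$ are independent. We borrow from Tao and Vu the idea of reducing to a small matrix to which a central limit theorem applies. Tracking an inverse matrix while rows are added is also the strategy of Srivastava and Vershynin (2013).

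## 3 CountSketch with Constant Oversampling

Given $\Lambda\ge2$, $\varepsilon\in(0,1)$ and $\nu>0$, consider the following conditions on $U$.

**(A)** At most $\nu\sqrt K$ rows are *heavy*, meaning that $\ell_i>\Lambda/\ln K$.

**(B)** $\displaystyle\sum_i\min(1,\Lambda\ell_i\ln K)\ge(1+\varepsilon)K\ln K$.

Condition (A) makes collisions between heavy rows unlikely. Condition (B) counts rows, giving fractional weight to those with very small scores, and requires enough of them to fill every bucket.

**Theorem 1.** *Fix an integer $p\ge2$, a number $\Lambda\ge2$, and $\varepsilon,\delta\in(0,1)$. There are $\nu>0$, $K_0$ and $C_0$, depending only on these parameters, for which the following holds. Let $K\ge K_0$, let $U\in\mathbb R^{I\times K}$ have orthonormal columns and satisfy (A) and (B), and let $S$ be a CountSketch with $L=K+p$ rows.*

*There are an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-\delta$ and a matrix $X\in\mathbb R^{K\times L}$, both determined by $U$ and $S$, such that $XSU=\mathbf I$ on $\mathcal E$. Moreover, for every fixed $b$ with $U^\top b=0$,*

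$$\mathbb E\big[1_{\mathcal E}\|XSb\|^2\big]\le(1+\delta)\frac{K}{p-1}\|b\|^2,\tag{1}$$

$$\mathbb E\big[1_{\mathcal E}\|X\|_F^2\big]\le(1+\delta)\frac{KL}{p-1},\tag{2}$$

$$\mathbb E\big[1_{\mathcal E}\min_y\|S(b-Uy)\|^2\big]\le\frac{C_0}{L}\|b\|^2.\tag{3}$$

A proof is given in Section 6.1. If $S$ has independent $N(0,1/L)$ entries and $X=(SU)^+$, then the three unrestricted expectations equal the right-hand sides with $\delta=0$ and $C_0=p$. For CountSketch an exceptional event is unavoidable, since $SU$ is rank deficient with positive probability. The pseudoinverse is the left inverse of least Frobenius norm, so (2) also holds for $(SU)^+$. In particular, $\sigma_{\min}(SU)$ is at least of order $1/K$ with high probability.

**Remark 1.** Suppose that all but $\nu\sqrt K$ scores are at most $(1-\varepsilon)/\ln K$, where $\varepsilon\le1/2$. Then (A) holds with $\Lambda=2$. The sum in (B) is at least $(K-\nu\sqrt K)\ln K/(1-\varepsilon)$, so (B) holds for large $K$. This is the case stated in the abstract.

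The conditions need not be necessary for an individual subspace. However, Proposition 1 shows that neither threshold can be moved. It is proved in Section 6.2.

**Proposition 1** (Sharpness). *Fix $p\ge2$ and let $K\to\infty$.*

*(i) Let $\varepsilon\in(0,1)$ and $d=\lfloor(1-\varepsilon)\ln K\rfloor$. There is a $U$ with $dK$ rows, all with leverage score $1/d$, such that $\mathbb P(\operatorname{rank}SU<K)\to1$.*

*(ii) Let $\nu>0$. There is a $U$ with $\lceil\nu\sqrt K\rceil$ scores equal to $1$ and all others equal to $1/K$, such that $\mathbb P(\operatorname{rank}SU<K)\ge1-e^{-\nu^2/2}-o(1)$.*

The first example has no heavy rows when $\Lambda\ge2/(1-\varepsilon)$, and its sum in (B) is $dK$. The second example satisfies (B).

## 4 Extending the Results to Low-Rank Approximation and ID

Let $U$ consist of $K$ leading left singular vectors of $A$. Then $E=A-UU^\top A$ is the error of a best rank-$K$ approximation.

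**Proposition 2.** *Suppose that $K$, $U$ and $S$ satisfy the assumptions of Theorem 1.*

*(i) With $\mathcal E$ as in that theorem,*

$$\mathbb E\big[1_{\mathcal E}\|A-A(SA)^+SA\|_F^2\big]\le\Big(1+(1+\delta)\frac K{p-1}\Big)\|E\|_F^2 .$$

*(ii) With probability at least $1-4\delta$, CountSketch ID with SRRQR satisfies*

$$\|A-A_{:\mathbf j}P\|\le C_1K\sqrt R\,\|E\|_F,$$

*where $C_1$ depends only on $p,\Lambda,\varepsilon,\delta$. The matrix $P$ has the conditioning properties in Fact 1.*

Section 6.3 contains the proof. Malik and Becker's bound is of order $\sqrt{KIR}\,\sigma_{K+1}(A)$ and requires $L$ of order $K^2$. The bound in (ii) is not smaller for every input, but it holds for $L=K+p$ and does not depend on $I$.

**Remark 2.** For arbitrary $A$, stack $\zeta=\lceil(1+\varepsilon)\ln K\rceil$ copies of $A/\sqrt\zeta$. This preserves $A^\top A$ and divides every leverage score by $\zeta$. By Remark 1, the bounds of Proposition 2 therefore hold for every $A$ and large $K$ if $S$ is replaced by a normalized sum of $\zeta$ independent CountSketches.

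## 5 Complexity Analysis

Sketched ID consists of forming the sketch and decomposing an $L\times R$ matrix. Table 1 compares the first cost and the size of $L$ required by each guarantee. Under (A) and (B), CountSketch combines the smallest sketching cost with the sketch dimension of the Gaussian method.

**Table 1.** Guarantees for sketched ID at constant failure probability.

| Sketch | Rows $L$ | Order of sketching cost | Inputs covered |
|---|---|---|---|
| Gaussian (Martinsson et al., 2011) | $K+p$ | $K\operatorname{nnz}(A)$ | all |
| Subsampled Fourier (Woolfe et al., 2008) | $O(K^2)$ | $IR\log K$ | all |
| CountSketch (Malik and Becker, 2020) | $O(K^2)$ | $\operatorname{nnz}(A)$ | all |
| CountSketch (Proposition 2) | $K+p$ | $\operatorname{nnz}(A)$ | (A), (B), large $K$ |

## 6 Proofs

### 6.1 Proof of Theorem 1

We expose the rows of $S$ one at a time and follow the part of $\operatorname{range}(U)$ that they annihilate. Exposing a bucket removes its indices, which raises the leverage scores of the others. It also adds a linear constraint, which lowers them. With constant oversampling, these effects cancel to first order (Lemma 2). This lets us control the scores until only a bounded number of rows remain, where a central limit theorem supplies the Gaussian constant.

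We use three standard inequalities.

**Fact 2** (Chernoff bound; Tropp, 2012). Let $W_j$ be independent positive semidefinite $k\times k$ matrices with $\|W_j\|\le\beta$ and $\|\sum_j\mathbb EW_j\|\le\alpha$. For $t\ge\alpha$,
$$\mathbb P\Big(\Big\|\sum_jW_j\Big\|\ge t\Big)\le k(e\alpha/t)^{t/\beta}.$$

**Fact 3** (Freedman, 1975). Let $M_t$ be a martingale starting at $0$, with increments bounded in absolute value by $\beta$ and predictable quadratic variation $V_t$. The probability that $|M_t|\ge x$ and $V_t\le v$ for some $t$ is at most
$$2\min\big\{(ev/(\beta x))^{x/\beta},\ e^{-x^2/(2v+2\beta x)}\big\}.$$

**Fact 4** (Hypercontractivity; O'Donnell, 2014, Chapter 9). For $n\ge2$, the $L^n$ norm of a polynomial of degree at most two in independent signs is at most $n-1$ times its $L^2$ norm.

Positive constants $c,C$ may change between occurrences and depend only on $p,\Lambda,\varepsilon$. It suffices to prove the theorem along every sequence of matrices that satisfy (B) and have $K\to\infty$ and $m=o(\sqrt K)$ heavy rows, with $C_0$ independent of the sequence. Terms $o(1)$ refer to this limit and are uniform in $b$. We may also prove it with $C\delta$ in place of $\delta$.

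#### 6.1.1 Exposing One Bucket

Suppose that $K-k$ rows of $S$ have been exposed, so that $q=k+p$ remain. Let $J$ be the set of indices outside the exposed buckets. Let $V$ be the subspace of $\operatorname{range}(U)$ annihilated by the exposed rows. We speak of a *state of dimension $k$* if $\dim V=k$ and the restriction $z\mapsto z_J$ is injective on $V$.

In such a state, choose a basis $Z\in\mathbb R^{I\times k}$ of $V$ with $Z_J^\top Z_J=\mathbf I$, and put
$$\Pi=ZZ^\top,\qquad\pi_i=\Pi_{ii}.$$
The matrix $\Pi$ does not depend on the basis, and $\Pi_{JJ}$ is an orthogonal projection of rank $k$. For $a\in\mathbb R^I$, put $\lambda_a=a^\top\Pi a$. Then
$$\|(\Pi a)_J\|^2=\lambda_a,\qquad(\Pi a)_j^2\le\pi_j\lambda_a.\tag{4}$$
The *residual* $r$ is the vector in $b+\operatorname{range}(U)$ that is annihilated by the exposed rows and has the smallest $\|r_J\|$. It satisfies $Z_J^\top r_J=0$.

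Conditionally on the exposed rows, the next bucket $B$ contains each $j\in J$ independently with probability $1/q$. Let $s\in\{\pm1\}^B$ be its signs, and define
$$\Gamma=\Pi_{BB},\qquad N=(\mathbf I-\Gamma)^{-1},\qquad w=s^\top\Gamma Ns,\qquad Q=N-\frac{Nss^\top N}{w}.$$
We abbreviate $Q(f,g)=f_B^\top Qg_B$, and use primes for the next state.

**Lemma 1.** *If $\|\Gamma\|\le1/2$ and $s^\top\Gamma s>0$, then exposing $B$ gives a state of dimension $k-1$, and*
$$\Pi'=\Pi+\Pi_{:B}Q\Pi_{B:},\qquad r'=r+\Pi_{:B}Qr_B,\qquad\|r'_{J'}\|^2=\|r_J\|^2-Q(r,r).$$

*Proof.* Put $x=Z_B^\top s$ and $M=(\mathbf I-Z_B^\top Z_B)^{-1}=\mathbf I+Z_B^\top NZ_B$. Then $Mx=Z_B^\top Ns$ and $x^\top Mx=w>0$. We have $V'=\{Zy:x^\top y=0\}$ and $\|Z_{J'}y\|^2=y^\top M^{-1}y$. Hence the new state has dimension $k-1$, and $\Pi'=Z(M-Mxx^\top M/w)Z^\top$. This is the first formula.

Next, $r'=r+Zy$, where $y$ minimizes $\|r_{J'}+Z_{J'}y\|^2$ subject to $s^\top r_B+x^\top y=0$. Put $y_0=Z_B^\top Nr_B$. Since $Z_{J'}^\top r_{J'}=-Z_B^\top r_B$, the objective equals
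$$\|r_J\|^2-r_B^\top Nr_B+(y-y_0)^\top M^{-1}(y-y_0),$$
and the constraint reads $x^\top(y-y_0)=-s^\top Nr_B$. The minimizer is $y=y_0-Mx(s^\top Nr_B)/w=Z_B^\top Qr_B$. Substitution gives the other two formulas. ∎

Call a state *$(\Lambda,\varepsilon)$-regular* if
$$\max_{j\in J}\pi_j\le\frac\Lambda{\ln k}\qquad\text{and}\qquad\sum_{j\in J}\min(1,\Lambda\pi_j\ln k)\ge(1+\varepsilon)k\ln k.$$
Write $\mu=1/\ln k$. Let $O$ be the off-diagonal part of $\Gamma$, and let $\rho=\|O\|_F$. For a constant $c_1>0$ chosen below, define
$$G_0=\{\|\Gamma\|\le9\Lambda\mu,\ \ c_1\le\operatorname{tr}\Gamma\le9\Lambda\},\qquad G=G_0\cap\{|s^\top Os|\le c_1/2\}.$$
On $G$ we have $w\ge s^\top\Gamma s\ge c_1/2$, so Lemma 1 applies for large $k$.

**Lemma 2.** *In a $(\Lambda,\varepsilon)$-regular state of large dimension $k$, we have $\mathbb P(G^c)\le C\mu^2/k$. For all fixed $f,g\in\mathbb R^J$,*
$$\big|\mathbb E\,1_GQ(f,g)\big|\le\frac{C\mu^{3/2}}k\|f\|\|g\|,\tag{5}$$
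$$\mathbb E\,1_GQ(f,g)^2\le\frac{C\mu}k\sum_jf_j^2g_j^2+\frac C{k^2}\|f\|^2\|g\|^2.\tag{6}$$
*Both inequalities also hold conditionally on $j_0\notin B$, for any fixed $j_0$.*

*Proof.* **The event $G$.** We have $\|\Gamma\|=\|Z_B^\top Z_B\|$ and $\mathbb EZ_B^\top Z_B=\mathbf I/q$. Fact 2 with $\beta=\Lambda\mu$ shows that each of the events $\|\Gamma\|\ge8\Lambda\mu$ and $\operatorname{tr}\Gamma\ge8\Lambda$ has probability at most $k^{-2}$.

For the lower tail, use $1-e^{-tx}\ge(1-e^{-t})\min(1,x)$. The exponential Markov inequality with parameter $t\Lambda\ln k$ gives
$$\mathbb P(\operatorname{tr}\Gamma<c_1)\le k^{\,t\Lambda c_1-(1-e^{-t})(1+\varepsilon)k/q}\le k^{-1-\varepsilon/2},$$
if we choose $t$ large and then $c_1$ small. Adding one index to $B$ increases $\|\Gamma\|$ and $\operatorname{tr}\Gamma$ by at most $\Lambda\mu$. Thus $\mathbb P(G_0^c)\le k^{-1-c}$, and this also holds conditionally on $j\in B$.

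On $G_0$ we have $\rho^2\le\|\Gamma\|\operatorname{tr}\Gamma\le C\mu$. By Fact 4,
$$\mathbb P(G^c\mid B)\le C\min(\rho^4,\rho^6)\quad\text{on }G_0.\tag{7}$$
Since $\rho^6\le C\mu^2\rho^2$ there, and $\mathbb E\rho^2\le k/q^2$, it follows that $\mathbb P(G^c)\le C\mu^2/k$. This part of the proof used only the two regularity inequalities and $Z_J^\top Z_J\preceq\mathbf I$.

**Removing the off-diagonal part.** Define $N_0,w_0,Q_0$ like $N,w,Q$, with $\Gamma$ replaced by its diagonal. Thus $w_0=\sum_{j\in B}o_j$, where $o_j=\pi_j/(1-\pi_j)$. Fix $B$ satisfying $G_0$. The identity
$$N-N_0=N_0ON_0+N_0ONON_0$$
gives $\|N-N_0\|_F\le C\rho$ and $|\operatorname{tr}(N-N_0)|\le C\rho^2\le C\rho$. Also $w-w_0=s^\top(N-N_0)s$. By Fact 4, every fixed $L^n$ norm over the signs is at most $C\rho$ for $w-w_0$, and at most $C\rho\|f_B\|$ for $s^\top(N-N_0)f_B$.

Both $w$ and $w_0$ are at least $c_1/2$ on $G$. Hölder's inequality therefore bounds the $L^2$ norm of $1_G(Q-Q_0)(f,g)$ by $C\rho\|f_B\|\|g_B\|$. By (7) and Hölder's inequality, the same bound holds for $1_{G^c}Q_0(f,g)$. Hence
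$$1_GQ(f,g)=1_{G_0}Q_0(f,g)+e,\qquad\mathbb E[e^2\mid B]\le C1_{G_0}\rho^2\|f_B\|^2\|g_B\|^2 .$$
Direct expansion gives
$$\mathbb E\rho^2\|f_B\|^2\le\sum_if_i^2\Big(\frac k{q^3}+\frac{2\pi_i}{q^2}\Big)\le\frac{3\|f\|^2}{q^2},$$
$$\mathbb E\|f_B\|^2\|g_B\|^2\le\frac1q\sum_jf_j^2g_j^2+\frac{\|f\|^2\|g\|^2}{q^2}.$$
The first bound and Cauchy–Schwarz give $\mathbb E|e|\le Ck^{-3/2}\|f\|\|g\|$. The second bound and $\rho^2\le C\mu$ show that $\mathbb Ee^2$ is at most the right-hand side of (6). It remains to treat $Q_0$.

**The cancellation.** Put $\xi_j=\sum_{i\in B\setminus\{j\}}o_i-1$, which is independent of the event $j\in B$. For $j\in B$ we have $(1-\pi_j)w_0=1+(1-\pi_j)\xi_j$. Therefore
$$Q_0(f,g)=\sum_{j\in B}f_jg_j\psi_j-\frac1{w_0}\sum_{\substack{i,j\in B\\i\ne j}}\frac{s_is_jf_ig_j}{(1-\pi_i)(1-\pi_j)},\qquad\psi_j=\frac{\xi_j}{1+(1-\pi_j)\xi_j}.$$
After multiplication by $1_{G_0}$, the second term has mean zero and second moment at most $C\|f\|^2\|g\|^2/q^2$.

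Let $\bar\pi=q^{-1}\sum_{i\in J}\pi_i^2\le\Lambda\mu$. Since $\sum_{i\in J}\pi_i=k$ and $p/q=O(\mu^2)$,
$$\mathbb E\xi_j=\bar\pi+O(\mu^2),\qquad\mathbb E\xi_j^2=\bar\pi+O(\mu^2),\qquad\mathbb E\xi_j^4=O(\mu^2).\tag{8}$$
On $G_0$ the denominator of $\psi_j$ is bounded below. Thus $|\psi_j|\le C|\xi_j|\le C$ and
$$\psi_j=\xi_j-(1-\pi_j)\xi_j^2+O(|\xi_j|^3).$$
The two occurrences of $\bar\pi$ in (8) cancel in the expectation. Using Cauchy–Schwarz and $\mathbb P(G_0^c\mid j\in B)\le k^{-1-c}$ to remove the indicator, we obtain
$$\big|\mathbb E[1_{G_0}\psi_j\mid j\in B]\big|\le C\mu^{3/2},\qquad\mathbb E[1_{G_0}\psi_j^2\mid j\in B]\le C\mu.$$
The first estimate proves (5). For (6), expand the square of $\sum_{j\in B}f_jg_j\psi_j$. Use the second estimate on the diagonal terms and $|\psi_i\psi_j|\le C$ on the others.

Conditioning on $j_0\notin B$ deletes one independent indicator. This changes the sums in (8) by $O(1/q)$ and the second regularity sum by at most one, so the proof is unaffected. ∎

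#### 6.1.2 The Heavy Rows

Let $H$ be the set of heavy rows and $\bar H$ its complement. With probability at least $1-m^2/L$, the heavy rows lie in distinct buckets. Condition on their hash values and signs. After permuting the rows of $S$ and changing their signs, we may assume that the first $m$ rows $S_1$ satisfy $(S_1)_{:H}=\mathbf I$. The columns indexed by $\bar H$ keep their distribution.

**Lemma 3.** *There is an event $\mathcal H$, independent of the choice of $b$ and with probability $1-o(1)$, on which exposing $S_1$ gives a $(C\Lambda,\varepsilon/2)$-regular state of dimension $n_0=K-m$ with $\operatorname{tr}\Pi\le(1+o(1))K$. Moreover,*
$$\mathbb E\,1_{\mathcal H}\|r_J\|^2\le(1+o(1))\|b\|^2,\qquad\mathbb E\,1_{\mathcal H}\|r\|^2\le C\|b\|^2.$$

*Proof.* Write $S_1U=U_H+F$, where $F=(S_1)_{:\bar H}U_{\bar H}$. Let $\Theta$ be the orthogonal projection onto the row space of $U_H$. Let $\Sigma$ be the sum of $u_ju_j^\top$ over those $j\in\bar H$ that lie in the first $m$ buckets.

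We have $\mathbb E\|F\Theta\|_F^2\le m^2/L$. The off-diagonal part of $FF^\top$ has expected squared Frobenius norm at most $m^2K/L^2$. The first part of the proof of Lemma 2, applied to $U_{\bar H}$ with $\varepsilon/2$, shows that each diagonal entry of $FF^\top$ lies in $[c,C]$ except with probability $O(1/K)$. Finally, $\mathbb E\Sigma\preceq(m/L)\mathbf I$. By Markov's inequality and Fact 2, with probability $1-o(1)$,
$$\|F\Theta\|=o(1),\qquad c\mathbf I\preceq FF^\top\preceq C\mathbf I,\qquad\|\Sigma\|\le\frac{8\Lambda}{\ln K},\qquad\operatorname{tr}\Sigma\le K^{2/3}.$$
This is the event $\mathcal H$. On it, $\|FU_H^\top\|=o(1)$, so $(S_1U)(S_1U)^\top\succeq c\mathbf I$ and $\dim V=n_0$.

If $S_1Uy=0$, then
$$\|U_Hy\|=\|Fy\|\le o(1)\|y\|+C\|(\mathbf I-\Theta)y\|,\qquad\|U_{\bar H}y\|\ge\|(\mathbf I-\Theta)y\|.$$
Since $\|y\|^2=\|U_Hy\|^2+\|U_{\bar H}y\|^2$, it follows that $\|U_{\bar H}y\|\ge c\|y\|$. The bound on $\|\Sigma\|$ then gives $\|U_Jy\|\ge c\|y\|$.

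Let $W$ be an orthonormal basis of $\ker S_1U$, and put $\Xi=W^\top U_J^\top U_JW$. Then $c\mathbf I\preceq\Xi\preceq\mathbf I$ and $\Pi=UW\Xi^{-1}W^\top U^\top$. Hence $\pi_i\le C\ell_i$ and
$$\sum_i(\pi_i-\ell_i)_+\le\operatorname{tr}(\Xi^{-1}-\mathbf I)\le C(m+\operatorname{tr}\Sigma)\le CK^{2/3}.$$
This bounds $\operatorname{tr}\Pi$. With $\tau=1/(\Lambda\ln K)$, it also gives
$$\sum_{j\in J}\min(\tau,\pi_j)=n_0-\sum_{j\in J}(\pi_j-\tau)_+\ge\sum_i\min(\tau,\ell_i)-CK^{2/3}.$$
Regularity now follows from (B).

To bound the residual, put $y_1=-F^\top b_H$ and
$$d=S_1(b+Uy_1)=(\mathbf I-FF^\top)b_H+(S_1)_{:\bar H}b_{\bar H}-U_HF^\top b_H.$$
Each diagonal entry of $FF^\top$ has mean $1-O((m+1)/K)$ and variance $O(1/\ln K)$. Together with the second moment bounds above, this gives $\mathbb E\|d\|^2=o(1)\|b\|^2$. Since $\mathbb Ey_1=0$, $\mathbb E\|y_1\|^2\le\|b_H\|^2$ and $U^\top b=0$,
$$\mathbb E\|(b+Uy_1)_{\bar H}\|^2=\|b\|^2+\mathbb E\|y_1\|^2-\mathbb E\|b_H+U_Hy_1\|^2\le\|b\|^2.$$
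On $\mathcal H$, the vector $\tilde r=b+Uy_1-U(S_1U)^+d$ is annihilated by $S_1$, and $\|(S_1U)^+\|\le C$. So $\tilde r$ satisfies both bounds of the lemma. Finally, $\|r_J\|\le\|\tilde r_J\|$. Since $r-\tilde r\in V$, we also have $\|r-\tilde r\|\le C\|(r-\tilde r)_J\|\le C\|\tilde r_J\|$. ∎

#### 6.1.3 Controlling the Scores

From now on, $(\Lambda,\varepsilon)$ denotes the pair of regularity parameters supplied by Lemma 3. Fix a large integer $k_0$, and start from the state of dimension $n_0$.

A state of dimension $k>k_0$ is *active* if it is $(2\Lambda,\varepsilon/2)$-regular and $\operatorname{tr}\Pi\le(1+\delta)K$. In an active state we expose the next bucket, and proceed if $G$ holds for these regularity parameters. If the state is not active or $G$ fails, the process halts. The quantities $\Pi$, $r$ and $\|r_J\|^2$ then keep their last values. We write $\Pi(k)$, $\pi_j(k)$, and so on, for the values at dimension $k$. The sets $J(k)$ are defined by the hash function whether or not the process has halted.

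Put $\eta_k=C/(k\ln^{3/2}k)$, with $C$ sufficiently large, and let
$$\eta=\sum_{k>k_0}\eta_k\le C/\sqrt{\ln k_0}.$$
We take $k_0$ large enough that $\eta\le1$.

**Lemma 4.** *Conditionally on the state at dimension $n$, for every $a$ determined by that state,*
$$\mathbb E\max_{k\le n}|\lambda_a(k)-\lambda_a(n)|^2\le C\eta\,\lambda_a(n)^2.\tag{9}$$
*Conditionally on the initial state,*
$$\mathbb E\|r_J(k_0)\|^2\le e^\eta\|r_J(n_0)\|^2,\qquad\mathbb E\|r(k_0)-r(n_0)\|^2\le C\eta K\|r_J(n_0)\|^2,\tag{10}$$
$$\mathbb E\sum_{j\in J(k_0)}\pi_j(k_0)^2\le\frac{C(k_0+p)}{\ln K}.\tag{11}$$

*Proof.* In an active state, the increment of $\lambda_a$ is $1_GQ(f,f)$ with $f=(\Pi a)_J$. By (4)–(6), its conditional mean is at most $\eta_k\lambda_a$ in absolute value, and its second moment is at most $\eta_k\lambda_a^2$. Hence $\mathbb E\lambda_a(k)^2\le e^{3\eta}\lambda_a(n)^2$. Split the increments into their conditional means and martingale differences. Minkowski's inequality for the former and Doob's inequality for the latter give (9).

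The first part of (10) follows from Lemma 1 and (5). The increment of $r_i$ is $1_GQ(\Pi_{Ji},r)$. Its conditional mean is at most $\eta_k\sqrt{\pi_i}\|r_J\|$ in absolute value, and its second moment is at most $\eta_k\pi_i\|r_J\|^2$. Sum the squared means and the second moments over all $i\in[I]$, using $\operatorname{tr}\Pi\le2K$. The same decomposition gives the second part of (10).

An index $j\in J(n_0)$ belongs to $J(k_0)$ with probability $(k_0+p)/(n_0+p)$. Conditioning on this event amounts to conditioning on $j\notin B$ at each step. By the last assertion of Lemma 2, the conditional mean of $\pi_j(k_0)^2$ is at most $C\pi_j(n_0)^2$. Since $\sum_{j\in J(n_0)}\pi_j(n_0)^2\le\Lambda n_0/\ln n_0$, we obtain (11). ∎

To maintain regularity we need estimates that survive a union bound. We work in stages. A stage starts at dimension $n>k_0$ and ends at
$$n'=\max(k_0,\lceil n^\gamma\rceil),\qquad\gamma=\frac1{5\Lambda}.$$
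Throughout the stage, $\mu\le C/\ln n$. Define
$$\kappa_a(k)=\frac1{\lambda_a^2}\sum_{j\in J}(\Pi a)_j^4$$
if the process is active at dimension $k$ and $\lambda_a>0$, and put $\kappa_a(k)=0$ otherwise. By (4), $\kappa_a(k)\le C/\ln n$. If $\lambda_a=0$, then $\Pi a=0$ and $\lambda_a$ remains zero.

**Lemma 5.** *For each $\theta\in(0,1)$ there is $\omega(\theta)>0$ such that the following holds for large $n$. Let $n'\le k'\le n$, and let $a$ be determined by the state at dimension $k'$. With conditional probability at least $1-n^{-20}$,*
$$e^{-\theta}\lambda_a(k')\le\lambda_a(k)\le e^\theta\lambda_a(k')$$
*for all $k\in[n',k']$ such that $\sum_{k<t\le k'}\kappa_a(t)/t\le\omega(\theta)$.*

*Proof.* In an active state with $\lambda_a>0$, put $f=(\Pi a)_J/\sqrt{\lambda_a}$. The relative increment of $\lambda_a$ is $\Delta=1_GQ(f,f)$. Since $f$ is a unit vector in $\operatorname{range}(Z_J)$, we have $\|f_B\|^2\le\|\Gamma\|$. Thus $-1\le\Delta\le C\mu$. On $G$ we also have
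$$|s^\top Nf_B-s^\top f_B|=|s^\top\Gamma Nf_B|\le(s^\top\Gamma s)^{1/2}\|\Gamma^{1/2}Nf_B\|\le C\mu.$$
The sum $s^\top f_B$ has independent centered terms bounded by $\sqrt{2\Lambda\mu}$, and variance $1/q$. By Fact 3, it exceeds $D\sqrt{2\Lambda\mu}$ in absolute value with probability at most $k^{-D/2}$, for fixed $D$ and large $k$. Taking $D=44/\gamma$ shows that $|\Delta|\le C\mu$ except with probability $n^{-22}$.

Let $\tilde\Delta=\Delta1_{\{|\Delta|\le C\mu\}}$. By Lemma 2, the variable $\ln(1+\tilde\Delta)$ has conditional mean $O(\mu^{3/2}/k)$, absolute value at most $C/\ln n$, and second moment at most
$$\frac{C\kappa_a(k)}{k\ln n}+\frac C{k^2}.$$
The absolute conditional means sum to $O(1/\sqrt{\ln n})\le\theta/2$. As long as $\sum_t\kappa_a(t)/t\le\omega$, the predictable quadratic variation is at most $C\omega/\ln n$. By Fact 3, the martingale part reaches $\theta/2$ in absolute value during this time with probability at most
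$$2(C\omega/\theta)^{c\theta\ln n}.$$
This is at most $n^{-21}$ if $\omega$ is small enough. The probability that $\Delta\ne\tilde\Delta$ at some step is also at most $n^{-21}$. ∎

The bound $\kappa_a\le C/\ln n$ only gives $\sum_t\kappa_a(t)/t\le C$ over a whole stage, which is too weak for Lemma 5. The next proof improves it by showing that most rows strongly correlated with a given row are soon removed.

**Lemma 6.** *Suppose that the state at a large dimension $n$ is $(\Lambda,\varepsilon)$-regular. With conditional probability at least $1-1/n$, every state that the process reaches with dimension in $[n',n]$ is $(2\Lambda,\varepsilon/2)$-regular and has $\max_{j\in J}\pi_j\le2\Lambda/\ln n$.*

*Proof.* **Small scores.** Let $J^*=\{j\in J(n):\pi_j(n)\ge n^{-5}\}$, so that $|J^*|\le n^6$. By (9) and Markov's inequality, the probability that some $j\in J(n)\setminus J^*$ ever has $\pi_j\ge1/n$ is at most
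$$Cn^2\sum_{j\in J(n)\setminus J^*}\pi_j(n)^2\le Cn^{-2}.$$
We exclude this event.

**Improving the bound on $\kappa$.** Fix a small $\theta>0$. For $n'\le k\le n/\ln n$, put $k'=\lfloor k\ln n\rfloor$. For every $a$,
$$\sum_{k<t\le k'}\frac{\kappa_a(t)}t\le\frac{C\ln\ln n}{\ln n}\le\omega(\theta).$$
For $i,j\in J^*$ with positive scores at dimension $k'$, apply Lemma 5 to $e_i$ and to $e_i/\sqrt{\pi_i(k')}\pm e_j/\sqrt{\pi_j(k')}$. Polarization and a union bound show that, except with probability $O(n^{-7})$, for all such $i,j,k$,
$$\pi_i(k)\ge e^{-\theta}\pi_i(k'),\qquad|\Pi_{ij}(k)-\Pi_{ij}(k')|\le2\theta\sqrt{\pi_i(k')\pi_j(k')}.\tag{12}$$
The same inequalities hold trivially for zero scores.

Call $j\in J(k')$ a *neighbor* of $i$ if $\Pi_{ij}(k')^2>\theta^2\pi_i(k')/\ln n$. By (4), $i$ has at most $\theta^{-2}\ln n$ neighbors. Each lies in $J(k)$ independently with probability at most $2/\ln n$. By Fact 2, the probability that more than $\theta\ln n$ of them lie in $J(k)$ is at most
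$$\big(2e/(\theta^3\ln n)\big)^{\theta\ln n}\le n^{-20}.$$
We exclude this event for all $i\in J^*$ and all $k$.

Suppose that the process is active at dimension $k$ and that $\pi_i(k)>0$. The numbers $\Pi_{ij}(k)^2/\pi_i(k)$, $j\in J(k)$, sum to one, and $\kappa_{e_i}(k)$ is the sum of their squares. Each is at most $\pi_j(k)\le C/\ln n$, so the neighbors contribute at most $C\theta/\ln n$. For any other $j$, the number is at most $C\theta^2/\ln n$. This follows from (12) if $j\in J^*$, and from $\pi_j(k)<1/n$ otherwise. Hence $\kappa_{e_i}(k)\le C\theta/\ln n$, with $C$ independent of $\theta$.

Using the original bound for $t>n/\ln n$, we conclude that
$$\sum_{n'<t\le n}\frac{\kappa_{e_i}(t)}t\le C\theta+\frac{C\ln\ln n}{\ln n}\qquad(i\in J^*).$$

**Regularity.** Put $\theta_0=\varepsilon/(8\Lambda)$, and choose $\theta$ so that the last sum is at most $\omega(\theta_0)$ for large $n$. Lemma 5 with $k'=n$ and a union bound give $\pi_i(k)\le e^{\theta_0}\pi_i(n)$ for all $i\in J^*$ throughout the stage. This proves the bound on the largest score.

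Let $\tau=1/(\Lambda\ln n)$. The second regularity inequality at dimension $n$ is equivalent to
$$\sum_{j\in J(n)}(\pi_j(n)-\tau)_+\le\Big(1-\frac{1+\varepsilon}\Lambda\Big)n.$$
For every $j\in J(n)$ we have
$$(\pi_j(k)-\tau)_+\le d_j:=(\pi_j(n)-\tau)_++2\theta_0\pi_j(n)\le1.$$
The set $J(k)$ contains each such $j$ independently with probability $(k+p)/(n+p)$. By Fact 3, $\sum_{j\in J(k)}d_j$ exceeds its mean by more than $k^{2/3}$ with probability at most $2e^{-ck^{1/3}}$. Excluding these events for all $k\in[n',n]$ gives
$$\sum_{j\in J(k)}(\pi_j(k)-\tau)_+\le\Big(1-\frac{1+\varepsilon/2}\Lambda\Big)k.$$
In a state of dimension $k$ the scores on $J(k)$ sum to $k$. Therefore
$$\sum_{j\in J(k)}\min(1,\Lambda\pi_j(k)\ln n)\ge(1+\varepsilon/2)k\ln n.$$
Since $\min(1,2\Lambda x\ln k)\ge\frac{\ln k}{\ln n}\min(1,\Lambda x\ln n)$, the state is $(2\Lambda,\varepsilon/2)$-regular. The excluded events have total probability at most $1/n$. ∎

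At the end of a full stage, Lemma 6 gives
$$\max_{j\in J}\pi_j\le\frac{2\Lambda}{\ln n}\le\frac1{2\ln n'}.$$
Then $\min(1,\Lambda\pi_j\ln n')\ge2\pi_j\ln n'$, so the state is again $(\Lambda,\varepsilon)$-regular and the lemma can be reapplied. The failure probabilities of all stages sum to at most $2/k_0$.

By Lemma 2, the process halts because $G$ fails with probability at most $\sum_{k>k_0}C/(k\ln^2k)$. By (9) with $a=e_i$, Minkowski's inequality and Markov's inequality, $\operatorname{tr}\Pi$ ever exceeds $(1+\delta)K$ with probability at most $C\eta/\delta^2$. Consequently, for large $k_0$ depending only on $p,\Lambda,\varepsilon,\delta$,
$$\mathbb P\big(\text{the process reaches dimension }k_0\text{ and }\operatorname{tr}\Pi(k_0)\le(1+\delta)K\big)\ge1-\delta-o(1).\tag{13}$$

#### 6.1.4 The Last Rows

**Lemma 7.** *Fix $k_0$, $p\ge2$ and $\delta>0$, and put $q=k_0+p$. There are $\tau_0,\mu_0>0$ with the following property. Let $Z$ have $k_0$ orthonormal columns and coherence at most $\mu_0$. Let $T$ be a CountSketch with $q$ rows, and put $\mathcal F=\{\sigma_{\min}(TZ)\ge\tau_0\}$. Then $\mathbb P(\mathcal F)\ge1-\delta$. For all unit vectors $a$ and $r$ with $Z^\top r=0$,*
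$$\mathbb E\,1_{\mathcal F}\big(a^\top(TZ)^+Tr\big)^2\le\frac{1+\delta}{p-1}.$$

*Proof.* Let $\mathcal G$ be a $q\times k_0$ matrix with independent $N(0,1/q)$ entries. Choose $\tau_0$ so that $\mathbb P(\sigma_{\min}(\mathcal G)\le\tau_0)\le\delta/2$. Along any sequence with $\mu_0\to0$, the Lindeberg central limit theorem shows that $TZ$ converges in distribution to $\mathcal G$. This proves the first assertion.

Suppose that the second assertion fails along such a sequence. Let $D=\{j:r_j^2>\sqrt{\mu_0}\}$. Then $\|Z_D\|_F^2\le\sqrt{\mu_0}$, so $T_{:D}Z_D\to0$ in $L^2$. A CountSketch satisfies $\mathbb E\|Tx\|^4\le3\|x\|^4$. We may therefore pass to a subsequence along which $a$ converges, $\|r_D\|^2\to\alpha$, and $T_{:D}r_D$ converges in distribution to a centered vector $g_1$ with covariance $\alpha\mathbf I/q$.

The indices outside $D$ are independent of those in $D$, and $Z_{D^c}^\top r_{D^c}=-Z_D^\top r_D\to0$. By the Lindeberg theorem, their contribution to $(TZ,Tr)$ converges to $(\mathcal G,g_2)$, where $g_2\sim N(0,(1-\alpha)\mathbf I/q)$ is independent of $\mathcal G$. Thus $(TZ,Tr)$ converges to $(\mathcal G,g_1+g_2)$, and $g_1+g_2$ is centered, is independent of $\mathcal G$, and has covariance $\mathbf I/q$.

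The integrand in the lemma is an upper semicontinuous function of $(a,TZ,Tr)$. It is bounded by $\tau_0^{-2}\|Tr\|^2$, which is uniformly integrable. The limit superior of its expectation is therefore at most
$$\frac1q\,\mathbb E\,a^\top(\mathcal G^\top\mathcal G)^{-1}a=\frac1{p-1},$$
by the formula for the mean of an inverse Wishart matrix. This is a contradiction. ∎

*Proof of Theorem 1.* Choose $k_0$ so that (13) holds and $\eta\le\delta^2$. Put $q=k_0+p$. In the final state, let $T$ be the restriction of the last $q$ rows of $S$ to $J$. Conditionally on that state, $T$ is a CountSketch.

Let $\Phi$ be the orthogonal projection onto $\ker(SU)^\top$ if $SU$ has rank $K$, and let $\Phi=0$ otherwise. Let $\varphi$ be the sum of its last $q$ diagonal entries. The last $L-m$ rows of $SU$ are exchangeable and $\operatorname{tr}\Phi\le p$, so $\mathbb E\varphi\le2pq/L$.

Define $\mathcal E$ to be the intersection of the following events:

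- the heavy rows do not collide, and $\mathcal H$ holds;
- the event in (13) holds;
- $\max_{j\in J}\pi_j(k_0)\le\mu_0$ and $\sigma_{\min}(TZ_J)\ge\tau_0$;
- $\varphi\le2pq/(\delta L)$.

By (11), (13), Lemmas 3 and 7, and Markov's inequality, $\mathbb P(\mathcal E)\ge1-3\delta-o(1)$. The definition of $\mathcal E$ does not involve $b$.

On $\mathcal E$, for $d\in\mathbb R^L$, let $Xd$ be the vector $y$ that minimizes $\|SUy-d\|$ subject to $(SUy)_l=d_l$ for all $l\le L-q$. The constraints have full row rank and $TZ_J$ has full column rank. Hence $X$ is a well-defined linear map and $XSU=\mathbf I$. Put $X=0$ outside $\mathcal E$. In terms of the final state,
$$b-UXSb=r-Z(TZ_J)^+Tr_J.$$
Since $U^\top b=0$, the left-hand side has norm at least $\|XSb\|$.

Apply Lemma 7 in the direction of each of the $I$ rows of $Z$. Their squared norms sum to $\operatorname{tr}\Pi\le(1+\delta)K$. Minkowski's inequality, Lemma 3 and (10) then give
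$$\big(\mathbb E\,1_{\mathcal E}\|XSb\|^2\big)^{1/2}\le\Bigg(C+C\sqrt{\eta K}+(1+\delta)\sqrt{\frac{(1+o(1))e^\eta K}{p-1}}\Bigg)\|b\|.$$
Since $\eta\le\delta^2$, this proves (1) with $C\delta$ in place of $\delta$.

For (2), append a zero row to $U$, and take $b$ to be the corresponding coordinate vector. A zero row changes neither $\mathcal E$ nor $X$. The vector $Sb$ is a signed coordinate vector whose position is uniform and independent of both. Therefore $\mathbb E\,1_{\mathcal E}\|XSb\|^2=L^{-1}\mathbb E\,1_{\mathcal E}\|X\|_F^2$, and (2) follows from (1).

For (3), recall that $r-b\in\operatorname{range}(U)$ and that $Sr$ is supported on the last $q$ coordinates. On $\mathcal E$,
$$\min_y\|S(b-Uy)\|^2=\|\Phi Sr\|^2\le\varphi\|Tr_J\|^2\le\frac{2pq}{\delta L}\|Tr_J\|^2 .$$
The conditional mean of $\|Tr_J\|^2$ is $\|r_J\|^2$. Lemma 3 and (10) give (3) with $C_0=Cpq/\delta$. ∎

### 6.2 Proof of Proposition 1

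For (i), stack $d$ copies of the $K\times K$ matrix $\mathbf I/\sqrt d$. The expected number of empty buckets is
$$L(1-1/L)^{dK}\ge Ke^{-dK/(L-1)}\ge K^\varepsilon.$$
The events that two different buckets are empty are negatively correlated, so the variance is at most the mean. By Chebyshev's inequality, more than $p$ buckets are empty with probability tending to one. In that case $\operatorname{rank}SU<K$.

For (ii), put $m=\lceil\nu\sqrt K\rceil$. Let $U$ be block diagonal, with an $m\times m$ identity block and a block consisting of $K$ stacked copies of the $(K-m)\times(K-m)$ matrix $\mathbf I/\sqrt K$. If two of the first $m$ indices collide, then two columns of $SU$ are parallel. The probability of no such collision is at most $e^{-m(m-1)/(2L)}=e^{-\nu^2/2}+o(1)$. ∎

### 6.3 Proof of Proposition 2

On $\mathcal E$ we have $A-UXSA=E-UXSE$. The columns of $E$ are orthogonal to $U$, so
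$$\|A-UXSA\|_F^2=\|E\|_F^2+\|XSE\|_F^2.$$
The rows of $UXSA$ lie in the row space of $SA$, so the orthogonal projection onto that space has no larger error. Summing (1) over the columns of $E$ proves (i).

For (ii), we use the error splitting of Martinsson et al. (2011) and Woolfe et al. (2008). Put $\Omega=\mathbf I-\mathbf I_{:\mathbf j}P$, so that $A-A_{:\mathbf j}P=A\Omega$. On $\mathcal E$,
$$A\Omega=(E-UXSE)\Omega+UX(SA\Omega).$$
By Fact 1, $\|\Omega\|\le2\phi$ and $\|SA\Omega\|\le\phi\,\sigma_{K+1}(SA)$. Let $\Phi$ project orthogonally onto $\ker(SU)^\top$. The matrix $(\mathbf I-\Phi)SA$ has rank at most $K$, so $\sigma_{K+1}(SA)\le\|\Phi SA\|\le\|\Phi SE\|_F$. Hence
$$\|A\Omega\|\le\phi\big(2\|E-UXSE\|_F+\|X\|\,\|\Phi SE\|_F\big).$$
Apply Markov's inequality to (1), (2) and (3), summing over the columns of $E$ where needed. With probability at least $1-4\delta$, the event $\mathcal E$ holds and
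$$\|E-UXSE\|_F\le C'\sqrt K\|E\|_F,\qquad\|X\|\le C'K,\qquad\|\Phi SE\|_F\le C'K^{-1/2}\|E\|_F,$$
where $C'$ depends only on $p,\Lambda,\varepsilon,\delta$. Since $\phi\le2\sqrt{KR}$, part (ii) follows. ∎

## 7 Conclusion

For fixed oversampling $p\ge2$ and large $K$, CountSketch attains the Gaussian bound for low-rank approximation outside an event of small probability, provided that the leading singular subspace satisfies (A) and (B). These conditions address the two failures seen in practice, colliding heavy rows and empty buckets, and each has an optimal threshold. The same conditions give a guarantee for CountSketch ID with $K+p$ rows.

Our results are asymptotic, and we give no usable numerical value for $K_0$. They concern the standard CountSketch with independent hash values. They do not cover TensorSketch, or the modified hash function without empty buckets that Malik and Becker used in their matrix experiments. It would be interesting to determine how far that modification allows condition (B) to be weakened.
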